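# Parameter-dependent multigrid smoothers for overlapping parameters: upper and lower rank bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigrid method in a low-rank tensor format needs a smoother of low rank. Grasedyck, Klever, Löbbert and Werthmann constructed an approximate Jacobi smoother for parameters with disjoint supports and left intersecting parameters open. We treat every symmetric positive definite matrix that depends affinely on $d$ parameters in a box. If each diagonal entry involves at most $q$ parameters and varies by at most a factor $\kappa$, we approximate the inverse diagonal within a factor two at CP rank $2^{O(\Phi)}$, where $\Phi=\Phi(d,q,\kappa)$ is explicit and independent of the grid. For $q=d$ and $d\le\kappa<2^d$ one has $\Phi=\sqrt{d\log(2\kappa/d)}$. For $q=1$ the rank is $O(d\log\kappa)$. For sparse Galerkin matrices with a uniform approximation property, the resulting V-cycle converges uniformly in exact arithmetic.

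For sufficiently large $\kappa$, the exponent $\Phi$ is optimal in the worst case up to constants. The lower bound holds on a diffusion problem with canonical prolongation, for every linear smoother that does not increase the energy norm and attains a fixed contraction number with a fixed number of steps. For Karhunen–Loève expansions with trigonometric modes of polynomially bounded frequency, on uniform grids in a fixed space dimension, we obtain a rank that is polynomial in $d$ and in the logarithm of the coefficient contrast.

## 1 Introduction

Discretizing a partial differential equation with uncertain coefficients gives a family of linear systems
$$A(p)\,u(p)=f,\qquad p=(p_1,\dots,p_d).$$
A product grid of parameter values contains exponentially many such systems. Low-rank tensor formats allow one to treat them simultaneously, see, e.g., [12]. To run a multigrid method in such a format, each of its components must have small rank. For affine parameter dependence this is immediate for the operator and the canonical grid transfers. The Jacobi smoother is harder, because it contains the inverse of the diagonal $D(p)$ of $A(p)$.

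Grasedyck, Klever, Löbbert and Werthmann [7, Section 4.2] approximate $D(p)^{-1}$ by an exponential sum with $k$ terms. They obtain a CP representation of rank $kd$ and prove the smoothing property. Their rank bound has two hypotheses: no diagonal entry depends on more than one parameter, and each parameter enters all its diagonal entries with the same coefficient. They name intersecting parameters, as in a Karhunen–Loève expansion, as future work. They also give a modified smoother of rank $k$ without these hypotheses, but it inverts a majorant of $D(p)$ that need not be comparable to $D(p)$ uniformly in the contrast.

Later work computes operator exponentials within the tensor format [8] and introduces operator-dependent grid transfers [9]. Elman and Su [6] analyze low-rank multigrid for stochastic Galerkin systems, with a Jacobi smoother of rank one built from the mean coefficient.

Two general techniques apply to $D(p)^{-1}$ when its entries vary by a factor $\kappa$. Polynomial approximation, cf. [12], gives rank $\binom{d+O(\sqrt\kappa)}{d}$. A dyadic partition of the parameter domain, as used for solutions in [5], gives rank $(C\log\kappa)^d$. Both bounds are at least exponential in $d$ when $\kappa\ge d^2$. We know of no earlier matching upper and lower bounds for the rank of a smoother.

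We remove both hypotheses of [7] and determine the order of the logarithm of the rank that is needed. Throughout, $\log=\log_2$, and $c,C$ are positive absolute constants that may change from line to line. Let each diagonal entry depend on at most $q$ parameters, put $m=\min\{q,\kappa\}$, and define
$$
\Phi(d,q,\kappa)=
\begin{cases}
\sqrt{m\log(2\kappa/m)}\,\log(2d/m) & \text{if } 2\le\kappa<2^q,\\[2pt]
q\log\big(2d\,q^{-2}\log\kappa\big) & \text{if } \kappa\ge 2^q .
\end{cases}
\tag{1}
$$

* **Upper bound (Theorem 4.2).** For every affine positive definite family, $D(p)^{-1}$ can be approximated within a factor two at CP rank $2^{C\Phi}$. For $\kappa\ge2^q$, rank $(Cd\,q^{-2}\log\kappa)^q$ suffices.
* **Lower bound (Theorem 5.2).** Fix the number of smoothing steps and the contraction number, and let $\kappa$ be large in terms of these. On a suitable diffusion problem with canonical prolongation, every energy-nonexpansive linear smoother that attains this contraction needs a rank of the same form, with other constants.
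* **Smooth modes (Theorem 4.8).** For the finite element model problem, the rank is polynomial in $d$, in the logarithm of the coefficient contrast, and in the degree needed to approximate the modes by polynomials.

In this worst-case sense, the optimal rank for disjoint parameters is $\Theta(d\log\kappa)$. For full overlap and $\kappa=d^2$ it is $2^{\Theta(\sqrt{d\log d})}$. So the linear growth in $d$ found in [7] does not extend to general overlap, but exponential growth can be avoided at every polynomial contrast.

Section 2 describes the model problem. Section 3 shows by classical arguments that an approximation within a factor two is enough for multigrid convergence. Section 4 constructs the smoothers, and Section 5 proves the lower bound.

## 2 Affine diffusion model problem

Let $\Omega=(0,1)^n$ and consider
$$
-\nabla\cdot(\sigma(x,p)\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad
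\sigma(x,p)=\sigma_0(x)+\sum_{\mu=1}^d p_\mu\psi_\mu(x). \tag{2}
$$
We assume $p\in[0,1]^d$ and $0<\sigma_{\min}\le\sigma\le\sigma_{\max}<\infty$. The modes $\psi_\mu$ may overlap and change sign. Other bounded parameter ranges, and nonlinear functions of single parameters, are covered by substituting for each $p_\mu$, which does not increase any rank.

We use linear finite elements on the uniform Kuhn triangulations of width $h_\ell=2^{-\ell}h_0$. With the canonical prolongation $P_\ell$, the stiffness matrices satisfy
$$A_{\ell-1}(p)=P_\ell^TA_\ell(p)P_\ell. \tag{3}$$
The main upper bound uses only the following algebraic structure.

**Definition 2.1 (Overlap and contrast).** Let $A(p)=A^{(0)}+\sum_\mu p_\mu A^{(\mu)}$ be symmetric positive definite for all $p\in[0,1]^d$, with diagonal $D(p)=\operatorname{diag}(D_i(p))$. For an integer $1\le q\le d$ and $\kappa\ge2$, we say that $A$ is of *type* $(d,q,\kappa)$ if every $D_i$ depends on at most $q$ parameters and
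$$\max_pD_i(p)\le\kappa\min_pD_i(p).$$

On every level, the model problem is of type $(d,d,\kappa)$ with $\kappa=\max\{2,\sigma_{\max}/\sigma_{\min}\}$. The disjointness assumption of [7] is the case $q=1$.

For the convergence analysis we also assume
$$A_\ell(p)\le c_0D_\ell(p)\qquad\text{for all }\ell\text{ and }p. \tag{4}$$
The Cauchy–Schwarz inequality on each element gives $c_0=n+1$ for the model problem. More generally, $|A_{ij}|\le\sqrt{D_iD_j}$ implies (4) whenever each row has at most $c_0$ nonzero entries. This includes finite differences.

## 3 Multigrid with an approximate Jacobi smoother

The arguments of this section are classical [3, 10, 17]. We include them to show that no constant depends on $d$, $q$ or $\kappa$, except through the approximation property. We omit $p$ and $\ell$ where possible. We write $\|v\|_A^2=v^TAv$ and denote by $\Pi=P_\ell A_{\ell-1}^{-1}P_\ell^TA_\ell$ the $A$-orthogonal projection onto the coarse space.

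### 3.1 Smoothing property

**Definition 3.1 (Jacobi approximation).** A family of diagonal matrices $W(p)$ is a *Jacobi approximation* if
$$\tfrac12D(p)^{-1}\le W(p)\le D(p)^{-1}\qquad\text{for all }p\in[0,1]^d.$$
The associated smoother has the iteration matrix $S=\operatorname{Id}-c_0^{-1}WA$.

**Lemma 3.2.** *Under (4), the matrix $S$ is $A$-selfadjoint with spectrum in $[0,1]$, and for all $\nu\ge0$*
$$0\le AS^\nu\le\frac{2c_0}{\nu+1}D,\qquad \|AS^\nu\|_2\le\frac{2c_0}{\nu+1}\|A\|_2 .$$

*Proof.* Put $B=c_0^{-1}W$ and $\tilde A=B^{1/2}AB^{1/2}$. Then $0\le\tilde A\le\operatorname{Id}$, the matrix $S$ is similar to $\operatorname{Id}-\tilde A$, and
$$AS^\nu=B^{-1/2}\tilde A(\operatorname{Id}-\tilde A)^\nu B^{-1/2}.$$
Now use $x(1-x)^\nu\le1/(\nu+1)$ on $[0,1]$, together with $B^{-1}\le2c_0D$ and $\|D\|_2\le\|A\|_2$. ∎

### 3.2 Approximation property

**Definition 3.3 (Approximation properties).** The *weak approximation property* holds if, for all $\ell\ge1$, $p$ and $v$,
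$$\min_w\|v-P_\ell w\|_{D_\ell}^2\le C_{\rm w}\|v\|_{A_\ell}^2.$$
The *approximation property* holds if, for all $\ell\ge1$ and $p$,
$$A_\ell^{-1}-P_\ell A_{\ell-1}^{-1}P_\ell^T\le C_AD_\ell^{-1}.$$

The approximation property assumed in [7, Definition 3.7] implies the second condition, since $D\le\|A\|_2\operatorname{Id}$.

### 3.3 Convergence

**Theorem 3.4.** *Assume (3) and (4), use a Jacobi approximation on each level $\ell\ge1$, and let $\nu\ge1$.*

1. *Under the weak approximation property, the two-grid method satisfies*
$$\|(\operatorname{Id}-\Pi)S^\nu\|_A^2\le1-\frac1{2c_0C_{\rm w}}.$$
2. *Under the approximation property, the V-cycle with $\nu$ pre- and $\nu$ postsmoothing steps and an exact solve on level $0$ has an iteration matrix $M_\ell$ with*
$$\|M_\ell\|_A\le\frac{c_0C_A}{c_0C_A+\nu}.$$

*Proof.* Definition 3.1 gives
$$\|Av\|_{D^{-1}}^2\le2c_0\langle(\operatorname{Id}-S)v,v\rangle_A. \tag{5}$$
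If $\Pi e=0$, then $\|e\|_A^2=(Ae)^T(e-Pw)$ for every $w$. Hence $\|e\|_A^2\le C_{\rm w}\|Ae\|_{D^{-1}}^2$, and (5) yields
$$\|Se\|_A^2\le\langle Se,e\rangle_A\le\Big(1-\frac1{2c_0C_{\rm w}}\Big)\|e\|_A^2 .$$
Taking adjoints and using $\|S\|_A\le1$ proves the first claim.

For the second claim let $v=S^\nu u$. The approximation property, (5), and the inequality $(1-x)x^{2\nu}\le(1-x^{2\nu})/(2\nu)$ on $[0,1]$ give
$$\|(\operatorname{Id}-\Pi)v\|_A^2\le C_A\|Av\|_{D^{-1}}^2\le\frac{c_0C_A}{\nu}\big(\|u\|_A^2-\|v\|_A^2\big).$$
Put $\delta=c_0C_A/(c_0C_A+\nu)$. We have $M_0=0$. If $M_{\ell-1}$ is selfadjoint in the energy product with spectrum in $[0,\delta]$, then $M_\ell$ is selfadjoint and
$$0\le\langle M_\ell u,u\rangle_A\le\|(\operatorname{Id}-\Pi)v\|_A^2+\delta\|\Pi v\|_A^2=(1-\delta)\|(\operatorname{Id}-\Pi)v\|_A^2+\delta\|v\|_A^2\le\delta\|u\|_A^2 .$$
The claim follows by induction. ∎

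## 4 Low-rank representation of the smoother

### 4.1 Tensor formats

**Definition 4.1 (CP rank and separation rank).** The *CP rank* of a matrix family $W(p)$ is the least $r$ such that
$$W(p)=\sum_{j=1}^rW_j\prod_{\mu=1}^df_{j\mu}(p_\mu)$$
with constant matrices $W_j$ and real functions $f_{j\mu}$. Its *separation rank* is $\dim\operatorname{span}\{W(p):p\in[0,1]^d\}$.

On a product grid of parameter values this is the operator
$$\sum_{j=1}^r\operatorname{diag}(f_{jd})\otimes\dots\otimes\operatorname{diag}(f_{j1})\otimes W_j.$$
The CP rank bounds the hierarchical Tucker ranks for every dimension tree on these $d+1$ modes. The separation rank, taken over the grid, is the rank at the spatial leaf of every such tree. We therefore prove upper bounds for the former and lower bounds for the latter.

The CP rank is subadditive and submultiplicative. It is at most $d+1$ for $A$ and $D$, and it is one for the grid transfers.

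### 4.2 Smoother for arbitrary overlap

**Theorem 4.2.** *Every family of type $(d,q,\kappa)$ has a Jacobi approximation of CP rank at most $2^{C\Phi(d,q,\kappa)}$. If $\kappa\ge2^q$, it has one of CP rank at most $(Cd\,q^{-2}\log\kappa)^q$.*

To prepare the proof, put $y(p)=(p_1,\dots,p_d,1-p_1,\dots,1-p_d)$. Separating positive and negative slopes gives
$$D_i(p)=\delta_i\,\big(1+a_i\cdot y(p)\big),\qquad\delta_i=\min_pD_i(p). \tag{6}$$
Here $a_i\in[0,\infty)^{2d}$ has at most $q$ nonzero entries and $\|a_i\|_1\le\kappa-1$. So we need to approximate $1/(1+a\cdot y)$ with functions of $y$ that serve all $a$ at once.

We first write an approximation as an average of bounded elementary tensors, and then sample from this average. The sampling step is Maurey's argument, cf. [13] for its role in approximate matrix rank. The following quantity controls the sample size. It is similar to the coefficient norms in [20].

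**Definition 4.3 (Weight).** Let $F(s,t)$ be a real function, where $s$ lies in any set and $t\in\{0,\dots,T\}^{2d}$. Its *weight* $\operatorname{wt}(F)$ is the infimum of all $B$ such that
$$F(s,t)=\mathbb E\Big[g(s)\prod_{\mu=1}^{2d}f_\mu(t_\mu)\Big]$$
for jointly distributed random functions on a countable probability space with $|g|\le B$ and $|f_\mu|\le1$.

**Lemma 4.4.** *The weight is absolutely homogeneous, countably subadditive and submultiplicative, and $\operatorname{wt}(1)=1$. Moreover:*

1. *For arbitrary maps $\alpha,\beta$, the indicator of $\alpha(s)=\beta(t_\mu)$ has weight at most $1$.*
2. *If a polynomial $Q$ satisfies $|Q|\le1$ on $[0,k]$, and $\operatorname{wt}(Y)\le B$ with $B\ge k>0$, then $\operatorname{wt}(Q(Y))\le(21B/k)^{\deg Q}$.*

*Proof.* For a sum, choose a summand with probability proportional to its bound and rescale $g$. For a product, multiply independent representations.

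For the first item, take independent uniform signs $\xi_b$ for $b$ in the finite range of $\beta$, and put $\xi_b=0$ otherwise. The indicator equals $\mathbb E[\xi_{\alpha(s)}\xi_{\beta(t_\mu)}]$.

For the second item, put $\rho=B/k$ and $Z=2Y/k-1$, so that $\operatorname{wt}(Z)\le3\rho$. The Chebyshev recursion $T_{j+1}(Z)=2ZT_j(Z)-T_{j-1}(Z)$ gives $\operatorname{wt}(T_j(Z))\le(7\rho)^j$. The Chebyshev coefficients of $Q$ on $[0,k]$ have modulus at most $2$, and the constant one has modulus at most $1$. Hence
$$\operatorname{wt}(Q(Y))\le1+2\sum_{j=1}^{\deg Q}(7\rho)^j\le(21\rho)^{\deg Q}.\qquad∎$$

The product in the next lemma is a polynomial form of the small-error search of Buhrman, Cleve, de Wolf and Zalka [4], see also [20]. We need additional decay in $x$.

**Lemma 4.5.** *For real $k\ge1$ and integer $\lambda\ge2$ there are polynomials $R_k$ and $N_{k,\lambda}$, of modulus at most $1$ on $[0,k]$, such that:*

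1. *$\deg R_k\le6\sqrt k$, $\ R_k\ge4/\pi^2$ on $[0,1]$, and $x|R_k(x)|\le1$ on $[0,k]$.*
2. *$\deg N_{k,\lambda}\le6\sqrt{k\lambda}$, $\ N_{k,\lambda}(0)=1$, and $x|N_{k,\lambda}(x)|\le2^{1-\lambda}$ for all integers $x\in[0,k]$.*

*Proof.* For an integer $1\le i\le k$, let $b$ be the least odd integer with $b\ge\pi\sqrt{k/i}$. For $x\in[0,k]$ define
$$Q_i(x)=\frac{\sin b\theta}{b\sin\theta},\qquad\text{where }\ \sin\theta=\sqrt{x/i}\,\sin(\pi/b),\quad\theta\in[0,\pi/2].$$
Since $b$ is odd, $Q_i$ is a polynomial in $x$ of degree $(b-1)/2\le3\sqrt{k/i}$. It satisfies $Q_i(0)=1$ and $Q_i(i)=0$. From $b\sin(\pi/b)\ge2$ we get
$$|Q_i(x)|\le\min\big\{1,\tfrac12\sqrt{i/x}\big\}.$$
If $i=1$ and $x\le1/4$, then $\sin\theta\le\frac12\sin(\pi/b)\le\sin(\pi/(2b))$. Thus $Q_1(x)\ge\sin(b\theta)/(b\theta)\ge2/\pi$. Hence $R_k(x)=Q_1(x/4)^2$ has the required properties.

Let $N_{k,\lambda}=\prod_{1\le i\le\min\{\lambda,k\}}Q_i$. Its degree is at most $3\sqrt k\sum_{i\le\lambda}i^{-1/2}\le6\sqrt{k\lambda}$. It vanishes at the integers in $[1,\min\{\lambda,k\}]$. For $\lambda<x\le k$ its modulus is at most $2^{-\lambda}\prod_{i\le\lambda}\sqrt{i/x}\le2^{-\lambda}\sqrt2/x$. ∎

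The next lemma is the main step. We sort the products $a_\mu y_\mu$ into windows of doubly exponentially growing size and suppress each window with its own accuracy. Balancing accuracy against cost across stages is familiar from quantum search [11]. Here the point is that the count for each window has weight $O(d)$, however wide the window is.

**Lemma 4.6.** *Let $2\le\kappa\le2^q$, and put*
$$m=\min\{q,\kappa\},\qquad\Lambda=\log(2\kappa/m),\qquad\Psi=\sqrt{m\Lambda}\,\log(2d/m).$$
*There is a function $G(a,y)=\sum_{j=1}^rg_j(a)\prod_{\mu=1}^{2d}f_{j\mu}(y_\mu)$ with $r\le2^{C\Psi}$ such that*
$$\tfrac1{52}\le(1+a\cdot y)\,G(a,y)\le130$$
*for all $y\in[0,1]^{2d}$ and all $a\ge0$ with $\|a\|_1\le\kappa$ and at most $q$ nonzero entries.*

*Proof.* We have $1\le\Lambda\le2m$, and therefore
$$\log(2d\kappa)\le\log(2d/m)+\Lambda+2\log m\le C\Psi. \tag{7}$$

*Step 1: Rounding.* Put $T=\lceil\log\kappa\rceil$. Let $t_\mu$ be the largest integer in $[0,T]$ with $2^{-t_\mu}\ge y_\mu$. Let $s_\mu=\lfloor\log a_\mu\rfloor$ if $a_\mu\ge1/(2d)$, and $s_\mu=-\infty$ otherwise. Then
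$$y_\mu\le2^{-t_\mu}\le2y_\mu+1/\kappa,\qquad2^{s_\mu}\le a_\mu\le2\cdot2^{s_\mu}+1/(2d).$$
With $z_\mu=s_\mu-t_\mu$ and $X=\sum_\mu2^{z_\mu}$, it follows that
$$\tfrac12(1+X)\le1+a\cdot y\le2(1+X). \tag{8}$$
At most $(\log(16d\kappa))^{4d}$ pairs $(s,t)$ arise in this way.

In Steps 2 to 4, we let $s$ range over all vectors in $(\mathbb Z\cup\{-\infty\})^{2d}$ with at most $q$ finite entries and $\sum_\mu2^{s_\mu}\le\kappa$. In particular $X\le\kappa$.

*Step 2: Windows.* Define
$$X_*=\sum_{\mu:\,z_\mu\le1}2^{z_\mu},\qquad U_j=\#\Big\{\mu:\ \lfloor s_\mu/2^j\rfloor-\lfloor t_\mu/2^j\rfloor\in\{2,3,4\}\Big\}\quad(j\ge0).$$
By Lemma 4.4,
$$\operatorname{wt}(X_*)\le2d\sum_{z\le1}2^z=8d,\qquad\operatorname{wt}(U_j)\le6d.$$
The difference of the two floors differs from $z_\mu/2^j$ by less than $1$. Thus $U_j$ counts every $\mu$ with $2\cdot2^j\le z_\mu\le4\cdot2^j$, and it counts only indices with $z_\mu>2^j$. Consequently
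$$X\le X_*+\sum_{j\ge0}2^{4\cdot2^j}U_j. \tag{9}$$
If $X\le1$, then $X_*=X$ and all $U_j$ vanish.

We also have $X_*\le\min\{2q,\kappa\}\le2m$. Since $s_\mu\ge z_\mu$, we have $U_j\le\min\{q,\kappa2^{-2^j}\}$. Using $\kappa\le m2^\Lambda$, we obtain
$$U_j\le k_j:=\begin{cases}m&\text{if }2^j\le2\Lambda,\\ m\,2^{-2^{j-1}}&\text{if }2^j>2\Lambda.\end{cases}$$
The set $J=\{j:k_j\ge1\}$ is finite, and $U_j=0$ for $j\notin J$.

*Step 3: A cutoff function.* Put
$$H(s,t)=R_{2m}(X_*)\prod_{j\in J}N_{k_j,\,5\cdot2^j}(U_j).$$
Each factor has modulus at most $1$. By (9) and Lemma 4.5, $X|H|\le1+\sum_{j\ge0}2^{1-2^j}\le3$. Hence
$$|H|\le\frac4{1+X},\qquad\text{and}\qquad H\ge\frac4{\pi^2}\ \text{ if }X\le1. \tag{10}$$
Lemmas 4.4 and 4.5 give
$$\log\operatorname{wt}(H)\le6\sqrt{2m}\,\log\frac{84d}m+\sum_{j\in J}6\sqrt{5\cdot2^jk_j}\,\log\frac{126d}{k_j}.$$
The terms with $2^j\le2\Lambda$ form a geometric sum bounded by $C\Psi$. The remaining terms add up to at most
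$$C\sqrt m\sum_{j\ge0}2^{j/2}\,2^{-2^{j-2}}\Big(\log\frac{126d}m+2^{j-1}\Big)\le C\sqrt m\,\log\frac{2d}m.$$
Thus $\operatorname{wt}(H)\le2^{C\Psi}$.

*Step 4: Summation over scales.* Subtracting an integer $\tau\ge0$ from all entries of $s$ keeps $s$ in its range and replaces $X$ by $2^{-\tau}X$. So
$$F(s,t)=\sum_{\tau=0}^{T+1}2^{-\tau}H(s-\tau\mathbf 1,t)^2$$
has weight at most $2\operatorname{wt}(H)^2\le2^{C\Psi}$.

One index $\tau\le T+1$ satisfies $1+X\le2^\tau<2(1+X)$. By (10), its term is at least $8/(\pi^4(1+X))$. Also by (10),
$$F\le16\sum_{\tau\ge0}\frac{2^\tau}{(2^\tau+X)^2}\le16\sum_{2^\tau\le1+X}\frac{2^\tau}{(1+X)^2}+16\sum_{2^\tau>1+X}2^{-\tau}\le\frac{64}{1+X}.$$
Therefore $\frac1{13}\le(1+X)F\le64$.

*Step 5: Sampling.* Represent $F$ as in Definition 4.3 with a bound $B\le2^{C\Psi}$, and let $F_r$ be the mean of $r$ independent samples. Put $\varepsilon=1/(26(1+\kappa))$. By Hoeffding's inequality, for each pair $(s,t)$,
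$$\Pr\big(|F_r-F|>\varepsilon\big)\le2\exp\big(-r\varepsilon^2/(2B^2)\big).$$
A union bound over the pairs from Step 1 shows that, for some $r\le CB^2\kappa^2d\log\log(16d\kappa)$, one realization has error at most $\varepsilon$ at all these pairs. By (7), $r\le2^{C\Psi}$.

This realization satisfies $\frac1{26}\le(1+X)F_r\le65$. Each $t_\mu$ depends only on $y_\mu$. By (8), the function $G(a,y)=F_r(s,t)$ has the required properties. ∎

*Proof of Theorem 4.2.* First let $\kappa\le2^q$. With (6) and Lemma 4.6, set
$$\tilde W(p)=\operatorname{diag}\big(G(a_i,y(p))/(130\,\delta_i)\big).$$
This family has CP rank at most $r$, and $k^{-1}\operatorname{Id}\le D\tilde W\le\operatorname{Id}$ with $k=6760$. Define
$$W=\tilde W\sum_{j=0}^{k-1}(\operatorname{Id}-D\tilde W)^j.$$
The diagonal entries of $DW=\operatorname{Id}-(\operatorname{Id}-D\tilde W)^k$ lie in $[1-e^{-1},1]$, so $W$ is a Jacobi approximation. By (7), its CP rank is at most $(1+(d+1)r)^k\le2^{C\Psi}$. This proves the theorem for $\kappa<2^q$. It also gives rank $C^q$ for type $(q,q,2^q)$.

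Next let $\kappa\ge2^q$ and $d=q$. Cut $[0,1]$ at the points $2^{-jq}$ and $1-2^{-jq}$ for $1\le j\le\lceil q^{-1}\log\kappa\rceil$. This gives at most $5q^{-1}\log\kappa$ intervals. On each of them, both $x+1/\kappa$ and $1-x+1/\kappa$ vary by at most a factor $2^q$. Since
$$1+a\cdot y=\big(1-\|a\|_1/\kappa\big)+\sum_\mu a_\mu\,(y_\mu+1/\kappa),$$
every $D_i$ varies by at most a factor $2^q$ on each product of such intervals. After rescaling, the first case gives rank $C^q$ on each of these boxes. We take the boxes disjoint, multiply each approximation by the indicator of its box, which has rank one, and add. The total rank is at most $(Cq^{-1}\log\kappa)^q$.

Finally let $\kappa\ge2^q$ and $d>q$. Assign to each index $i$ a set of $q$ parameters containing those on which $D_i$ depends. There are at most $\binom dq\le(ed/q)^q$ such sets. Apply the previous case to each group of diagonal entries and add. This gives rank $(Cd\,q^{-2}\log\kappa)^q$, which is at most $2^{C\Phi}$ because $d\,q^{-2}\log\kappa\ge1$. ∎

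**Remark 4.7.** If only $N$ different parameter sets occur, the same grouping gives rank $N\,2^{C\Phi(q,q,\kappa)}$. For fixed $q$ it gives rank $O(N\log^q\kappa)$. This covers subdomains that touch each other, with a rank linear in $d$ whenever $q$ is bounded and $N=O(d)$.

### 4.3 Smoother for Karhunen–Loève expansions

Smooth modes usually have full overlap, but their values lie on an $n$-dimensional set. We use Warren's bound [21], in the form of [15] that includes zeros: $M$ real polynomials of degree at most $K\ge1$ on $\mathbb R^n$ take at most $C_n(KM)^n$ sign patterns in $\{-,0,+\}^M$. Here and below $C_n$ depends only on $n$.

**Theorem 4.8.** *Consider the finite element model problem (2) with $\kappa=\max\{2,\sigma_{\max}/\sigma_{\min}\}$. Suppose that there are polynomials $\pi_\mu$ of total degree at most $K$, where $K\ge1$, with*
$$\sum_{\mu=1}^d\|\psi_\mu-\pi_\mu\|_{L^\infty(\Omega)}\le\sigma_{\min}/20.$$
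*Then every level has a Jacobi approximation of CP rank at most $C_n\big(Kd\log(d\kappa)\big)^n\log\kappa$.*

*Proof.* Scale so that $\sigma_{\min}=1$. The nodal basis functions $\phi_i$ are translates of each other. After dividing by the common number $\int|\nabla\phi_i|^2$, we have
$$D_i(p)=\int\sigma(x_i+\xi,p)\,d\rho(\xi)\in[1,\kappa],$$
where $x_i$ is the node and $\rho$ is a probability measure independent of $i$.

Let $D_i'$ be the same average of $\sigma_0+\frac1{20}+\sum_\mu p_\mu\pi_\mu$. Then $D_i\le D_i'\le\frac{11}{10}D_i$. The slope of $D_i'$ in $p_\mu$ has modulus at most $2\kappa$. It equals $\tilde\pi_\mu(x_i)$ for a polynomial $\tilde\pi_\mu$ of degree at most $K$ that does not depend on $i$.

Write $D_i'=\min_pD_i'+b_i\cdot y(p)$ as in (6). Round each entry of $b_i$ up to the next number $\theta_j=(7/6)^j/(6d)$, $j\ge0$, and call the resulting function $\hat D_i$. Since $\sum_\mu y_\mu=d$,
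$$D_i\le\hat D_i\le\tfrac76D_i'+\tfrac16\le\tfrac32D_i.$$
Only $O(\log(d\kappa))$ thresholds are needed. The gradient of $\hat D_i$ is determined by the signs of the polynomials $\tilde\pi_\mu\pm\theta_j$ at $x_i$. Hence at most $N=C_n(Kd\log(d\kappa))^n$ different gradients occur.

As in [7] we now use an exponential sum, here with a relative error bound, cf. [2]. Let $\beta_j=(6/5)^{j-1}/(30\kappa)$, and let $k=O(\log\kappa)$ be minimal with $\beta_{k+1}\ge3$. Put
$$E(x)=\sum_{j=1}^k(\beta_j-\beta_{j-1})e^{-\beta_jx}=\frac56\sum_{j=1}^k(\beta_{j+1}-\beta_j)e^{-\beta_jx}.$$
Comparing the two sums with $\int e^{-\beta x}d\beta$ gives, for $1\le x\le\frac32\kappa$,
$$1\ge xE(x)\ge\tfrac56\big(e^{-1/20}-e^{-3}\big)\ge\tfrac34.$$
Thus $W=\operatorname{diag}(E(\hat D_i))$ is a Jacobi approximation. On the indices with a common gradient $g$ we have $e^{-\beta_j\hat D_i(p)}=e^{-\beta_j\hat D_i(0)}\prod_\mu e^{-\beta_jg_\mu p_\mu}$, which has rank one. So $W$ has CP rank at most $Nk$. ∎

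**Remark 4.9.** Suppose $\|\partial^\alpha\psi_\mu\|_\infty\le C_n\sigma_{\max}\beta^{|\alpha|}$ for all $\alpha$ and $\mu$. The Taylor remainder of degree $K$ is at most $C_n\sigma_{\max}(n\beta)^{K+1}/(K+1)!$, so $K\le C_n(\beta+\log(d\kappa))$ suffices. For products of sines and cosines with frequencies polynomial in $d$, the rank is therefore polynomial in $d$ and $\log\kappa$ for fixed $n$. No regularity of $\sigma_0$ is needed.

## 5 Lower bounds for the rank of a smoother

### 5.1 Test problem

Fix $n$ and $(d,q,\kappa)$. Let $\mathcal A$ be the set of all $a\in\mathbb N_0^d$ with $\|a\|_1\le\kappa-1$ and at most $q$ nonzero entries. Every element is connected to $0$ by unit steps within $\mathcal A$. So there is a sequence $a^{(1)},\dots,a^{(N)}$ in $\mathcal A$ in which every element occurs three times in a row, and consecutive terms are equal or differ by a unit vector. Put $h_0=1/N$ and
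$$\sigma(x,p)=1+a^{(j)}\cdot p\qquad\text{for }(j-1)h_0<x_1<jh_0. \tag{11}$$

**Lemma 5.1.** *For the coefficient (11), every $A_\ell$ is of type $(d,q,\kappa)$. The weak approximation property holds with $C_{\rm w}\le C_n$. For $n=1$, the approximation property holds with $C_A=1$.*

*Proof.* We have $1\le\sigma\le\kappa$. A basis function is supported in at most two adjacent strips, and the supports of the two corresponding vectors $a^{(j)}$ are nested. This gives the type.

The values of $\sigma$ on adjacent strips differ by at most a factor $2$. Let $I$ be the Scott–Zhang operator [18] onto level $\ell-1$. It preserves zero boundary values, and on each coarse element $\tau$ with patch $\omega_\tau$ it satisfies
$$\|v-Iv\|_{L^2(\tau)}\le C_nh_\ell\|\nabla v\|_{L^2(\omega_\tau)}.$$
The coefficient is constant on elements and varies by at most a factor $4$ on patches. Hence
$$\|v-Iv\|_D^2\le C_nh_\ell^{-2}\int\sigma\,|v-Iv|^2\le C_n\|v\|_A^2.$$

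For $n=1$, the basis functions at the new nodes of level $\ell$ are $A$-orthogonal to each other and to the coarse space. Therefore
$$A_\ell^{-1}-P_\ell A_{\ell-1}^{-1}P_\ell^T=\sum_{i\text{ new}}D_i^{-1}e_ie_i^T\le D_\ell^{-1}.\qquad∎$$

By Theorems 3.4 and 4.2, one smoothing step with a family $W$ of rank $2^{C\Phi}$ gives a two-grid contraction number on this problem that depends only on $n$. The next theorem shows that such a rank is necessary. It does not require $W$ to be diagonal, sparse or symmetric.

**Theorem 5.2.** *Consider the coefficient (11) on a level $\ell\ge1$. Let $W(p)$ have separation rank $r$, and let $S=\operatorname{Id}-WA$ satisfy $\|S\|_A\le1$ for all $p$. Let $M$ be a product, in any order, of $\nu\ge1$ factors $S$ and any number of coarse-grid corrections $\operatorname{Id}-PBP^TA$. Each correction may have its own matrix $B(p)$ and is assumed to have energy norm at most $1$.*

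*Suppose that $\|M\|_A\le\zeta<1$ for all $p$, and put $\gamma=(1-\zeta)^2/(4\nu^2)$. Then*
$$r\ge\frac{\gamma^2}4\,2^{c\,\Phi(d,q,\gamma\kappa)}\qquad\text{if }\gamma\kappa\ge18, \tag{12}$$
$$r\ge\gamma^2\Big(\frac{d\log(\gamma\kappa)}{2140\,q^2}\Big)^q\qquad\text{if }\gamma\kappa\ge2^{5q}. \tag{13}$$

The proof consists of three lemmas, all under the hypotheses of the theorem.

### 5.2 Reduction to a scalar kernel

**Lemma 5.3.** *There is a function $G$ on $\mathcal A\times[0,1]^d$, of rank at most $r$ as a matrix with rows $a$ and columns $p$, such that*
$$\gamma\le(1+a\cdot p)\,G(a,p)\le1. \tag{14}$$

*Proof.* Fix $a\in\mathcal A$. Choose a cube made of $3^n$ grid cubes of level $\ell-1$ on which $\sigma=1+a\cdot p$. It has $5^n$ interior nodes of level $\ell$, and at most $4^n$ coarse basis functions are nonzero on it. So there is a fine-grid function $v$ supported in the cube with $P^TA(0)v=0$ and $v^TA(0)v=1$.

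Put $g_a=A(0)v$. Then $A(p)v=(1+a\cdot p)g_a$ for all $p$, and every coarse-grid correction fixes $v$. Define
$$G(a,p)=\tfrac12\,g_a^TW(p)g_a.$$
This function has rank at most $r$, and
$$(1+a\cdot p)\,G(a,p)=\frac{\langle v-Sv,v\rangle_A}{2\|v\|_A^2}\le1.$$
All factors of $M$ are nonexpansive. Telescoping the product gives
$$(1-\zeta)\|v\|_A\le\|v-Mv\|_A\le\nu\|v-Sv\|_A.$$
Moreover, $\|Sv\|_A\le\|v\|_A$ implies $\|v-Sv\|_A^2\le2\langle v-Sv,v\rangle_A$. These two inequalities give the lower bound in (14). ∎

### 5.3 Rank of the kernel

The first estimate adapts Sherstov's pattern matrix method [19] to the relative error in (14). The underlying example is set disjointness, cf. Razborov [16]. The use of Markov's inequality follows Nisan and Szegedy [14]. All expectations below are uniform.

**Lemma 5.4.** *Let $\lambda,t_0$ be positive integers, and put $t=\lambda t_0$ and $L=\lfloor d/(2t)\rfloor$. If $t\le\min\{q,d/162\}$ and $6\cdot3^\lambda t\le\gamma\kappa$, then*
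$$r\ge\tfrac14\gamma^2L^{\sqrt{\lambda t}/4}.$$

*Proof.* Let $Q$ be a polynomial of degree at most $k_0=\lfloor\sqrt{t_0}/2\rfloor$. On $[0,t_0]$, Markov's inequality gives $\|Q'\|_\infty\le2k_0^2t_0^{-1}\|Q\|_\infty\le\frac12\|Q\|_\infty$. Every point of this interval is within distance $1$ of $\{1,\dots,t_0\}$. Hence
$$|Q(0)|\le2\max_{j\in\{1,\dots,t_0\}}|Q(j)|.$$
By the Hahn–Banach theorem there are numbers $\alpha_j$ with $\sum_j|\alpha_j|\le2$ and $Q(0)=\sum_{j=1}^{t_0}\alpha_jQ(j)$ for all such $Q$.

For a binary vector $z$, let $|z|$ be its number of ones and put $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. On $\{0,1\}^{t_0}$ define
$$\eta_0(0)=1,\qquad\eta_0(z)=-\alpha_{|z|}\Big/\binom{t_0}{|z|}\quad(z\ne0).$$
The mean of $\chi_I$ over $|z|=j$ is a polynomial in $j$ of degree at most $|I|$. Therefore $\sum_z\eta_0(z)\chi_I(z)=0$ for $|I|\le k_0$.

Let $\eta=\eta_0^{\otimes\lambda}$ on $\{0,1\}^t$, and let $c_I=\sum_z\eta(z)\chi_I(z)$. Then $\eta(0)=1$ and $|c_I|\le\|\eta\|_1\le3^\lambda$. Moreover, $c_I=0$ unless
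$$|I|\ge k:=\lambda(k_0+1)\ge\max\{\lambda,\sqrt{\lambda t}/2\}.$$

We now select a submatrix of $G$. Its columns are $p=(x,\mathbf 1-x,0,\dots,0)$ with $x\in\{0,1\}^{t\times L}$. Its rows are indexed by $V\in\{1,\dots,L\}^t$ and $w\in\{0,1\}^t$. Put $b=\lceil2\cdot3^\lambda/\gamma\rceil$. For each $i$, the row vector $a$ has the entry $b$ at the position of $x_{i,V_i}$ if $w_i=0$, and at the position of $1-x_{i,V_i}$ if $w_i=1$. Its other entries are zero.

Since $t\le q$ and $bt\le\kappa/2\le\kappa-1$, we have $a\in\mathcal A$. With $x_V=(x_{i,V_i})_i$ and $z=x_V\oplus w$, where $\oplus$ is addition modulo two, we have $a\cdot p=b|z|$. Put
$$Y=2^t\eta(z)=\sum_Ic_I\,\chi_I(w)\,\chi_I(x_V).$$
The vector $z$ is uniformly distributed. By (14), $G\ge\gamma$ for $z=0$ and $0<G\le1/b$ otherwise. Hence
$$\mathbb E[YG]\ge\gamma-3^\lambda/b\ge\gamma/2.$$

For any function $g(x)$, orthogonality in $w$ gives
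$$\mathbb E_{V,w}\big(\mathbb E_x[Yg]\big)^2=\sum_Ic_I^2\,\mathbb E_V\big(\mathbb E_x[g(x)\chi_I(x_V)]\big)^2\le9^\lambda L^{-k}\,\mathbb E[g^2].$$
The last step is Bessel's inequality: each character of $x$ occurs for at most one $I$, and then with probability $L^{-|I|}$ in $V$.

Write the submatrix as $\sum_ju_j(V,w)g_j(x)$ with at most $r$ orthonormal functions $g_j$. Then $\sum_j\mathbb E[u_j^2]=\mathbb E[G^2]\le1$. The Cauchy–Schwarz inequality gives
$$\gamma/2\le\mathbb E[YG]\le3^\lambda L^{-k/2}\sqrt r.$$
Since $L\ge81$ and $k\ge\lambda$, we have $9^\lambda\le L^{k/2}$. Thus $r\ge\frac14\gamma^2L^{k/2}$, and $k/2\ge\sqrt{\lambda t}/4$. ∎

For large contrast we scale a matrix derived from $G$ so that its entries decay away from the diagonal. We then use the standard inequality $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\,\|F\|_{\rm F}^2$, cf. [1]. It holds for every real square matrix, because the modulus of the trace is at most the sum of the singular values.

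**Lemma 5.5.** *Estimate (13) holds.*

*Proof.* Put
$$L=\lfloor d/q\rfloor,\qquad J=\Big\lfloor\frac{\log(\gamma\kappa)}{5q}\Big\rfloor\ge1,\qquad b=\lceil2^{q+1}(q+1)/\gamma\rceil\le4^{q+1}/\gamma.$$
Index $qL$ of the parameters by pairs $(i,j)$, and set the others to zero. For $s,t\in\{0,\dots,J-1\}^q$, $V\in\{1,\dots,L\}^q$ and $x\in\{0,1\}^{q\times L}$, define
$$a(V,s)_{ij}=\begin{cases}b\,4^{qs_i}&\text{if }j=V_i,\\0&\text{otherwise,}\end{cases}\qquad\quad p(t,x)_{ij}=4^{-qt_i}\,b^{\,x_{ij}-1}.$$
Then $\|a\|_1\le4q\,4^{qJ}/\gamma\le2^{5qJ}/(2\gamma)\le\kappa/2$, so $a\in\mathcal A$. With $z=s-t$ we have
$$a\cdot p=\sum_{i=1}^q4^{qz_i}\,b^{\,x_{i,V_i}}.$$

Define a square matrix of order $(LJ)^q$ by
$$F[(V,s),(V',t)]=2^{\sum_iz_i}\;\mathbb E_x\Big[G\big(a(V,s),p(t,x)\big)\,(-1)^{|x_{V'}|}\Big].$$
It arises from $G$ by scaling rows and combining columns, so its rank is at most $r$.

For $s=t$, (14) gives $G\ge\gamma/(q+1)$ if $x_V=0$, and $0<G\le1/b$ otherwise. Every diagonal entry of $F$ is therefore at least
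$$\frac{2^{-q}\gamma}{q+1}-\frac1b\ge\frac{2^{-q-1}\gamma}{q+1}.$$
For arbitrary $s,t$, put $z_i^+=\max\{z_i,0\}$. Then (14) gives $G\le4^{-q\max_iz_i^+}\le4^{-\sum_iz_i^+}$, and so $2^{\sum_iz_i}G\le2^{-\|z\|_1}$. The functions $(-1)^{|x_{V'}|}$ are orthonormal. By Bessel's inequality, the squared norm of each row of $F$ is at most
$$\sum_{z\in\mathbb Z^q}4^{-\|z\|_1}=(5/3)^q.$$
The trace inequality and $4(q+1)^2\le16^q$ now give
$$r\ge\frac{\gamma^2(LJ)^q}{4^{q+1}(q+1)^2(5/3)^q}\ge\gamma^2\Big(\frac{LJ}{107}\Big)^q.$$
Finally, $L\ge d/(2q)$ and $J\ge\log(\gamma\kappa)/(10q)$. ∎

*Proof of Theorem 5.2.* It remains to prove (12). Put $\kappa'=\gamma\kappa\ge18$ and $m=\min\{q,\kappa'\}$. For $d\ge162$ choose
$$t_*=\lceil m/324\rceil,\qquad\lambda=\min\{t_*,\,1+\lfloor\log_3(\kappa'/m)\rfloor\},\qquad t_0=\lfloor t_*/\lambda\rfloor.$$
Then $t=\lambda t_0$ lies in $[t_*/2,t_*]$.

If $t_*=1$, the hypotheses of Lemma 5.4 hold because $\kappa'\ge18$. Otherwise $t\le m/162$ and $3^\lambda\le3\kappa'/m$, so they hold again. In both cases $L\ge\max\{81,d/(4m)\}$, and hence $L^2\ge2d/m$. Lemma 5.4 yields
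$$r\ge\tfrac14\gamma^2\,2^{cE},\qquad E=\sqrt{m\min\{m,\log(2\kappa'/m)\}}\;\log(2d/m). \tag{15}$$
For $d<162$, the number $E$ is bounded by an absolute constant. Then (15) follows from $r\ge1$ after decreasing $c$.

If $\kappa'<2^q$, then $\log(2\kappa'/m)\le2m$, and so $E\ge\Phi(d,q,\kappa')/\sqrt2$.

If $q\le\log\kappa'\le10^7q$, then $m=q$ and $\log(2\kappa'/q)\ge q/2$. Hence $E\ge q\log(2d/q)/\sqrt2\ge c\,\Phi(d,q,\kappa')$.

In the remaining case, $x=d\,q^{-2}\log\kappa'$ exceeds $10^7$, so $x/2140\ge\sqrt{2x}$. Then (13) gives $r\ge\gamma^2\,2^{\Phi(d,q,\kappa')/2}$. ∎

**Remark 5.6 (Sharpness).** Increasing $\kappa$ by a factor of at most two multiplies either expression in (1) by at most two. At $\kappa=2^q$ the two expressions agree within a factor $\sqrt2$. So for fixed $\nu$ and $\zeta$, and $\kappa\ge18/\gamma$, estimate (12) reads
$$\log r\ge c_\gamma\Phi(d,q,\kappa)-C_\gamma$$
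with constants depending only on $\gamma$. This matches Theorem 4.2. If $q$ is also fixed and $\kappa$ is large, (13) determines the rank itself up to a constant factor: it is $\Theta\big((d\log\kappa)^q\big)$. Some lower threshold on $\kappa$ is necessary, since $D(p)^{-1}$ has a Jacobi approximation of rank one when $\kappa=2$.

**Remark 5.7 (Other norms and finite parameter grids).** Let $W$ be symmetric, with $\|S\|_A\le1$. The energy norm of $(\operatorname{Id}-\Pi)S^\nu(\operatorname{Id}-\Pi)$ equals the spectral radius of the two-grid matrix $(\operatorname{Id}-\Pi)S^\nu$. Theorem 5.2 therefore also applies when two-grid convergence is measured in the Euclidean norm, as in [7, Theorem 3.9]. The proof uses only finitely many parameter values, so it holds on every product grid that contains them. Lemma 5.4 needs only $\{0,1\}^d$.

All results above concern the rank of the smoother. They do not bound the ranks of the iterates or of the coarsest-grid solve, and Theorem 3.4 does not include truncation errors. The constants in Theorem 4.2 are large and have not been optimized, and the test problem needs a very fine grid. For smooth modes, the deterministic construction of Theorem 4.8 is the simpler one to implement.
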